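\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathrm H}
\newcommand{\II}{\mathrm I}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Ph}{\mathrm P}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bF}{\mathbf F}
\newcommand{\dist}{\mathsf d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title[The stationary Poisson-F\"ollmer process]{The stationary Poisson-F\"ollmer process and the deficit in Wu's logarithmic Sobolev inequality}
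\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a probability measure on $\N^n$ for which the right-hand side of Wu's logarithmic Sobolev inequality is finite. We extend the Poisson-F\"ollmer process of $\mu$ to a stationary process on the real line, and show that the deficit in Wu's inequality equals the least mutual information between past and future among all such extensions. We deduce that the deficit is subadditive under convolution. We also obtain dimension-free stability estimates without convexity assumptions. The deficit dominates the relative entropy with respect to an explicit Poisson mixture, with the optimal constant, and the squared Hellinger distance to the equality cases, with a constant that is optimal in the limit of small distance.
\end{abstract}

\maketitle

\section{Introduction}

Wu's inequality \cite{Wu} plays for Poisson measures the role that the logarithmic Sobolev inequality plays for Gaussian measures. To state it, let $\N=\{0,1,\ldots\}$, and let $\pi_\rho$ be the product Poisson measure on $\N^n$ with mean $\rho\in[0,\infty)^n$. For a scalar $t$ we write $\pi_t:=\pi_{(t,\ldots,t)}$. Let $\mu=f\pi_1$ be a probability measure whose support $S$ is downward closed. Set
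\[
\ell_i(k):=\frac{f(k+e_i)}{f(k)}=\frac{(k_i+1)\mu(k+e_i)}{\mu(k)}\quad\text{for }k\in S,
\]
and $\ell_i:=0$ off $S$. With $\phi(r):=r\log r-r+1$, define
\[
\II(\mu|\pi_\rho):=\sum_{i=1}^n\rho_i\,\EE_\mu[\phi(\ell_i/\rho_i)],\qquad \rho\in(0,\infty)^n.
\]
We call $\mu$ \textbf{admissible} if $S$ is downward closed and $\II(\mu|\pi_1)<\infty$. (For any other support the natural value of $\II$ is $+\infty$.) The mean $m=\EE_\mu[\ell]$ of an admissible measure is finite. We denote relative entropy by $\HH$.

\begin{theorem}[Wu's inequality \cite{Wu}]
If $\mu$ is admissible and $\rho\in(0,\infty)^n$, then $\HH(\mu|\pi_\rho)\le\II(\mu|\pi_\rho)$.
\end{theorem}

Densities with zeros are covered by applying the inequality to $f+\varepsilon$. Passing from $\pi_1$ to $\pi_\rho$ adds $\sum_i(\rho_i-1-m_i\log\rho_i)$ to both sides, so the deficit
\[
\delta(\mu):=\II(\mu|\pi_\rho)-\HH(\mu|\pi_\rho)
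\]
does not depend on $\rho$.

Aryan, L\'opez-Rivera, and Shenfeld \cite{ALS} studied this deficit for $n=1$ through the Poisson-F\"ollmer process of Klartag and Lehec \cite{KL}. This is a counting process $(X_t)_{t\in[0,1]}$ with $X_1\sim\mu$, whose jump times are independent and uniform given $X_1$. Its intensity $(\lambda_t)$ is a martingale, and Wu's inequality compares the time average of $\EE[\phi(\lambda_t)]$ with its terminal value. The process stops at time $1$. In this work we ask:
\begin{quote}
\emph{Can the Poisson-F\"ollmer process be run forever, so that it is seen in every time window of length one? If so, how much of its past must it remember?}
\end{quote}

We regard a counting process as a point process $\omega$ on $\R\times\{1,\ldots,n\}$. For an interval $J$ we write $\omega_J$ for the restriction of $\omega$ to $J$, and $\omega(J)\in\N^n$ for its vector of counts. An \textbf{extension} of $\mu$ is the law $\bQ$ of a stationary point process such that $(\omega((0,t]))_{t\in[0,1]}$ is the Poisson-F\"ollmer process of $\mu$. Its memory is measured by the mutual information
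\[
\mathcal E(\bQ):=\MI_{\bQ}\left(\omega_{(-\infty,0]};\omega_{(0,\infty)}\right),
\]
which is known as the \emph{excess entropy} \cite{CF}. Repeating one sample periodically, with a uniform shift, always gives an extension, but a very wasteful one. Our main result identifies the best extension and shows that its memory is exactly the deficit. Below, $\Pi$ is the law of the Poisson process of unit intensity, and a subscript $L$ denotes the marginal on $(0,L]$.

\begin{theorem}[The deficit is an excess entropy]
\label{thm:main}
Let $\mu$ be admissible. There is an extension $\bP$ of $\mu$ under which points of type $i$ arrive at time $t$ with intensity $\ell_i(\omega((t-1,t)))$. For every extension $\bQ$ of $\mu$ and every $L\ge1$,
\begin{equation}
\label{eq:pyth}
\HH(\bQ_L|\Pi_L)=L\,\II(\mu|\pi_1)-\delta(\mu)+\HH(\bQ_L|\bP_L).
\end{equation}
Moreover, with both minima taken over the extensions of $\mu$,
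\begin{equation}
\label{eq:var}
\II(\mu|\pi_1)=\min_{\bQ}\ \liminf_{L\to\infty}\frac{\HH(\bQ_L|\Pi_L)}{L},\qquad \delta(\mu)=\min_{\bQ}\mathcal E(\bQ).
\end{equation}
Both minima are attained at $\bP$, and the second only at $\bP$.
\end{theorem}

We call $\bP$ the \emph{stationary Poisson-F\"ollmer process}. It is the arrival process of an infinite-server queue with state-dependent arrival rates and service times equal to $1$. That the length of this queue has law $\mu$ in equilibrium is an instance of the classical insensitivity property; see \cite{Zachary}. Identity \eqref{eq:pyth} follows the pattern of Burg's maximum entropy theorem \cite[Chapter 12]{CT}. The connection with Wu's inequality appears to be new.

Formula \eqref{eq:var} expresses a difference of two functionals as a single mutual information, to which data processing applies. Given a substochastic $n\times n'$ matrix $K$, let $K\mu$ be the law on $\N^{n'}$ obtained when each particle of type $i$ independently becomes a particle of type $j$ with probability $K_{ij}$, and is deleted with the remaining probability.

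\begin{corollary}
\label{cor:dpi}
If $\mu$ and $\nu$ are admissible measures on $\N^n$, then $K\mu$ and $\mu*\nu$ are admissible, and
\[
\delta(K\mu)\le\delta(\mu),\qquad \delta(\mu*\nu)\le\delta(\mu)+\delta(\nu).
\]
\end{corollary}

For $n=n'=1$ the first inequality also follows from Yu's convexity of relative entropy under thinning \cite{Yu}.

Our main application is to stability. The deficit vanishes at the Poisson measures, so one would like it to control a distance to them. The work \cite{ALS}, and its sequel on thinning by Kavvadias \cite{Kav}, concern ultra-log-concave densities in dimension one, and we know of no earlier stability estimate for general $\mu$. Our first estimate says that the deficit pays for decoupling the Poisson-F\"ollmer process from its own intensity.

\begin{theorem}[Stability in relative entropy]
\label{thm:mix}
Let $\mu$ be admissible, let $(\lambda_t)$ be the intensity of its Poisson-F\"ollmer process, and let $\Lambda:=\int_0^1\lambda_t\diff t$. Then
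\begin{equation}
\label{eq:mix}
\delta(\mu)\ge\HH\big(\mu\,\big|\,\EE[\pi_\Lambda]\big).
\end{equation}
The constant $1$ is optimal, even for $n=1$ and with $\EE[\pi_\Lambda]$ replaced by the best mixture of Poisson measures.
\end{theorem}

\begin{corollary}
\label{cor:half}
Let $\mu$ be admissible with mean $m\in(0,\infty)^n$, and suppose that
\begin{equation}
\label{eq:subP}
\sum_k\mu(k)z^k\le e^{\sum_im_i(z_i-1)}\quad\text{for all }z\in[0,\infty)^n.
\end{equation}
Then $\HH(\mu|\pi_m)\le\frac12\II(\mu|\pi_m)$, and the factor $\frac12$ is optimal.
\end{corollary}

Condition \eqref{eq:subP} holds for the ultra-log-concave measures on $\N^n$ of Chen and Wang \cite[Theorems 1.3 and 1.4]{CW}. For $n=1$ these are the measures with log-concave $f$, so they include all those considered in \cite[Theorem 1.2]{ALS}.

To compare a general $\mu$ with a \emph{single} Poisson measure, let $A(\mu,\nu):=\sum_k\sqrt{\mu(k)\nu(k)}$ and
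\[
\dist(\mu):=\inf_{c\in\R,\ \rho\in[0,\infty)^n}\big\|\sqrt\mu-c\sqrt{\pi_\rho}\big\|_{\ell^2}=\Big(1-\sup_\rho A(\mu,\pi_\rho)^2\Big)^{1/2}.
\]
This is the distance in $L^2(\pi_1)$ from $\sqrt f$ to the functions $k\mapsto ce^{b\cdot k}$.

\begin{theorem}[Stability in Hellinger distance]
\label{thm:hell}
For every $n$ and every admissible $\mu$ on $\N^n$,
\begin{equation}
\label{eq:global}
\delta(\mu)\ge\frac12\log\frac1{1-\dist(\mu)^2}\ge\frac{\dist(\mu)^2}2,
\end{equation}
and
\begin{equation}
\label{eq:local}
\delta(\mu)\ge\frac{\dist(\mu)^2}{1+10\,\dist(\mu)}.
\end{equation}
The exponent $2$ and the leading constant $1$ in \eqref{eq:local} are optimal: for Bernoulli measures of mean $p\downarrow0$ we have $\dist\to0$ and $\delta/\dist^2\to1$.
\end{theorem}

Thus the best constant $c$ for which $\delta\ge c\,\dist^2$ holds for all admissible measures lies in $[\frac12,1]$. We do not determine it.

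\begin{remark}
We neither use nor recover the explicit bound of \cite[Theorem 1.2]{ALS}, which needs a correction. Let $\mu(k)=x^{2k}/(Z(x)\,k!^2)$ on $\N$, whose density is ultra-log-concave. That bound would give $\delta(\mu)\ge\frac{m^2}2\phi\big((1+m/x^2)^{-1}\big)$. As $x\to\infty$, the asymptotics of Bessel functions give $Z(x)\sim e^{2x}/\sqrt{4\pi x}$ and $m=x-\frac14+o(1)$, so the right-hand side tends to $\frac14$. However, by Stirling's formula,
\[
\delta(\mu)=\log Z(x)-m-\sum_k\mu(k)(k\log k-\log k!)\longrightarrow\frac{1-\log2}{2}<\frac14 .
\]
The difficulty is that the Poisson semigroup $(\Ph_t)$ need not preserve ultra-log-concavity. For $f(k)=1/k!$ and $t>0$, the sequence $k!\,\Ph_tf(k)$ decreases strictly to $e^{-t}>0$, so it is not log-concave. The entropy representation formula and the deficit identity of \cite{ALS} are unaffected.
\end{remark}

\subsection*{Organization of paper}
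Section \ref{sec:process} constructs the stationary process. Section \ref{sec:excess} proves Theorem \ref{thm:main} and Corollary \ref{cor:dpi}, and Section \ref{sec:stab} proves the stability results. Section \ref{sec:gauss} discusses related results for the Gaussian measure.

\section{The stationary Poisson-F\"ollmer process}
\label{sec:process}

Throughout, $\mu=f\pi_1$ is admissible, and we abbreviate $\HH:=\HH(\mu|\pi_1)$, $\II:=\II(\mu|\pi_1)$, and $\delta:=\II-\HH$.

\subsection{Preliminaries}
We use two standard facts about a point process with predictable intensity $(\alpha^i_t)$ on a bounded interval $J$; see \cite[Chapters 7 and 14]{DVJ}. First, on the event that there is no explosion, its law has density
\begin{equation}
\label{eq:lik}
\prod_{(t,i)\in\omega_J}\alpha_t^i\ \exp\Big(-\int_J\sum_i(\alpha_t^i-1)\diff t\Big)
\end{equation}
with respect to $\Pi$. Second, $\EE\sum_{(t,i)\in\omega_J}h^i_t=\EE\int_J\sum_ih_t^i\alpha_t^i\diff t$ for predictable $h\ge0$, with both sides stopped at the explosion time.

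Let $\bF$ be the law of the configuration on $(0,1]$ obtained by drawing $k\sim\mu$ and placing $k_i$ independent uniform points of each type $i$. It is invariant under time reflection. With $X_t:=\omega((0,t])$, its density with respect to $\Pi_1$ is $f(X_1)$. We now recall its basic properties, which appear in \cite{KL,ALS} for $n=1$, and check that they hold for all admissible measures.

Let $\Ph_sf(k):=\sum_jf(k+j)\pi_s(j)$. Under $\bF$ we have $X_t\sim(\Ph_{1-t}f)\pi_t$. In particular, the power series $e^{ns}\Ph_sf(k)$ converges for $s<1$. It is positive exactly when $k\in S$, and
\begin{equation}
\label{eq:heat}
\partial_s\Ph_sf=\mathcal L\,\Ph_sf,\qquad \mathcal Lu(k):=\sum_i\big(u(k+e_i)-u(k)\big).
\end{equation}
For $0<t\le1$ and $k\in S$ set $G_i(t,k):=\Ph_{1-t}f(k+e_i)/\Ph_{1-t}f(k)$. Since $f\ell_i=f(\cdot+e_i)$ on $\N^n$,
\begin{equation}
\label{eq:mart}
\lambda_t:=G(t,X_t)=\EE[\ell(X_1)\mid X_t].
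\end{equation}
The Mecke formula for $\Pi_1$ gives, for nonnegative functions $h_i$,
\begin{equation}
\label{eq:mecke}
\EE\sum_{(t,i)\in\omega}h_i(t,X_{t-})=\int_0^1\sum_i\EE[h_i(t,X_t)\ell_i(X_1)]\diff t=\int_0^1\sum_i\EE[h_i(t,X_t)\lambda_t^i]\diff t .
\end{equation}
Following $\log\Ph_{1-t}f(X_t)$ along a path, and using \eqref{eq:heat} between jumps, we find
\[
\log f(X_1)=\sum_{(t,i)\in\omega}\log G_i(t,X_{t-})-\int_0^1\sum_i(\lambda_t^i-1)\diff t .
\]
By \eqref{eq:lik}, $\bF$ is therefore the law of the process with intensity $G(t,X_{t-})$, that is, of the Poisson-F\"ollmer process. Taking expectations and using \eqref{eq:mecke} yields the entropy representation formula
\begin{equation}
\label{eq:rep}
\HH=\int_0^1\sum_i\EE[\phi(\lambda_t^i)]\diff t.
\end{equation}
All terms are integrable, because $\sum_i\EE[\phi(\lambda^i_t)]\le\II$ by \eqref{eq:mart} and Jensen's inequality.

\subsection{Construction of the stationary process}
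Let $W_t:=\omega((t-1,t))$. Sample $\omega_{(0,1]}$ from $\bF$, and continue after time $1$ with intensity $\ell(W_t)$, up to the explosion time $\zeta$. By \eqref{eq:lik}, for $L\ge1$ the law of $\omega_{(0,L]}$ on the event $\{\zeta>L\}$ has density
\begin{equation}
\label{eq:pL}
p_L(\omega):=f(\omega((0,1]))\prod_{(t,i)\in\omega_{(1,L]}}\ell_i(W_t)\ \exp\Big(-\int_1^L\sum_i(\ell_i(W_t)-1)\diff t\Big)
\end{equation}
with respect to $\Pi_L$.

\begin{lemma}
\label{lem:rev}
Let $\check\omega$ be the image of $\omega$ under $t\mapsto L-t$. Then $p_L(\check\omega)=p_L(\omega)$ for $\Pi_L$-almost every $\omega$.
\end{lemma}

\begin{proof}
The two exponential factors agree. Almost surely, as $t$ goes from $1$ to $L$, the count in the window performs a finite nearest-neighbor walk from $k':=\omega((0,1])$ to $k'':=\omega((L-1,L])$. Reflection reverses this walk. A step $k\to k+e_i$ contributes the factor $\ell_i(k)$ to $p_L(\omega)$, and a step $k+e_i\to k$ contributes the factor $\ell_i(k)$ to $p_L(\check\omega)$. If the walk stays in $S$, telescoping gives
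\[
f(k')\prod_{\text{up steps}}\ell_i(k)=f(k'')\prod_{\text{down steps}}\ell_i(k),
\]
which is the claim. Otherwise, since $S$ is downward closed, the walk either starts outside $S$ or first leaves it by an up step with $\ell_i(k)=0$. Then $p_L(\omega)=0$, and the same argument gives $p_L(\check\omega)=0$.
\end{proof}

\begin{proposition}
\label{prop:exist}
There is an extension $\bP$ of $\mu$ with $\bP_L=p_L\Pi_L$ for all $L\ge1$. Its intensity is $\ell(W_t)$.
\end{proposition}

\begin{proof}
The marginal of $p_t\Pi_t$ on $(0,1]$ is at most $\bF$. By Lemma \ref{lem:rev}, the law of $W_t$ on the event $\{\zeta>t\}$ is therefore at most $\mu$. Hence the expected number of points in $(1,L]$ before explosion is
\[
\int_1^L\sum_i\EE[\ell_i(W_t)1_{\{\zeta>t\}}]\diff t\le(L-1)\sum_im_i<\infty .
\]
So $\zeta=\infty$ almost surely, and the measures $p_L\Pi_L$ form a consistent family of probability measures. For $a>0$, reflecting $(0,a+L]$ and then $(0,L]$ translates $(a,a+L]$ onto $(0,L]$, up to endpoints. By Lemma \ref{lem:rev} the process is thus stationary, and Kolmogorov's theorem extends it to $\R$.
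\end{proof}

\section{The deficit as an excess entropy}
\label{sec:excess}

The proof of Theorem \ref{thm:main} rests on the fact that $\log p_L$ has the same expectation under all extensions.

\begin{lemma}
\label{lem:campbell}
For every extension $\bQ$ of $\mu$, every $L\ge1$, and all $g_i:\N^n\to[0,\infty)$,
\[
\EE_{\bQ}\sum_{(t,i)\in\omega_{(1,L]}}g_i(W_t)=(L-1)\sum_i\EE_\mu[\ell_ig_i].
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that the $g_i$ are bounded. Divide $(1,L]$ into intervals $(b-\varepsilon,b]$ of equal length $\varepsilon<1$, and let $b(t)$ be the right endpoint of the interval containing $t$. Each window $(b-1,b]$ has law $\bF$, up to translation. Applying \eqref{eq:mecke} in these windows and summing, we get
\[
\EE_{\bQ}\sum_{(t,i)\in\omega_{(1,L]}}g_i\big(\omega((b(t)-1,t))\big)=\frac{L-1}{\varepsilon}\int_{1-\varepsilon}^1\sum_i\EE_{\bF}[g_i(X_s)\ell_i(X_1)]\diff s .
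\]
Let $\varepsilon\to0$. Then $\omega((b(t)-1,t))$ eventually equals $W_t$, and almost surely $X_s=X_1$ for $s$ near $1$. Since $m$ is finite, dominated convergence applies on both sides.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bP$ be given by Proposition \ref{prop:exist}, and let $\bQ$ be any extension. Lemma \ref{lem:campbell} with $g_i=1_{\{\ell_i=0\}}$ shows that $p_L>0$ holds $\bQ$-almost surely. Applying the lemma to the positive and negative parts of $1_{\{\ell_i>0\}}\log\ell_i$, and using $W_t\sim\mu$, we see that $\log p_L$ is $\bQ$-integrable, with
\[
\EE_{\bQ}[\log p_L]=\HH+(L-1)\sum_i\EE_\mu[\ell_i\log\ell_i-\ell_i+1]=L\,\II-\delta .
\]
If $\bQ_L\ll\Pi_L$, this proves \eqref{eq:pyth}. Otherwise both sides of \eqref{eq:pyth} are infinite. The first formula in \eqref{eq:var} follows at once.

Write $e(L):=\HH(\bQ_L|\Pi_L)$, so that $e(1)=\HH$. Since $\Pi$ has independent increments, the chain rule and stationarity give the following identity in $[0,\infty]$:
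\begin{equation}
\label{eq:chain}
e(a+b)=e(a)+e(b)+\MI_{\bQ}(\omega_{(-a,0]};\omega_{(0,b]}).
\end{equation}
The last term increases to $\mathcal E(\bQ)$ as $a,b\to\infty$. For $\bQ=\bP$ and $a,b\ge1$, it equals $\delta$ by \eqref{eq:pyth}, so $\mathcal E(\bP)=\delta$.

Conversely, suppose that $\mathcal E(\bQ)\le\delta$. Then \eqref{eq:chain} gives $e(L+1)\le e(L)+\HH+\delta=e(L)+\II$. By induction, $e(L)\le L\,\II-\delta$ for all integers $L\ge1$. Now \eqref{eq:pyth} forces $\bQ_L=\bP_L$ for these $L$, so $\bQ=\bP$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dpi}]
We first check that $K\mu$ is admissible. Let $\mu^i(k):=(k_i+1)\mu(k+e_i)$. Admissibility of $\mu$ says precisely that each $\mu^i$ has a density with respect to $\mu$ which lies in $L\log L(\mu)$. By Jensen's inequality, $K(\mu^i)$ then has a density in $L\log L(K\mu)$. Differentiating generating functions gives $(K\mu)^j=\sum_iK_{ij}K(\mu^i)$, so $K\mu$ is admissible.

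Now apply $K$ independently to the points of a sample from $\bP$, keeping their times. The result is an extension $\bQ$ of $K\mu$. The past and the future are processed independently, so data processing and Theorem \ref{thm:main} give
\[
\delta(K\mu)\le\mathcal E(\bQ)\le\mathcal E(\bP)=\delta(\mu).
\]
Finally, $\mu\otimes\nu$ is admissible on $\N^{2n}$ with deficit $\delta(\mu)+\delta(\nu)$, and $\mu*\nu$ is obtained from it by merging the types $i$ and $n+i$.
\end{proof}

\section{Stability of Wu's inequality}
\label{sec:stab}

\subsection{A decoupling identity}
Under $\bP$, the intensity at time $t\in(0,1)$ depends on the points in $(t-1,0]$ and on those in $(0,t)$. We estimate it from the first group alone, by setting
\[
\theta_t:=G\big(1-t,\omega((t-1,0])\big),\qquad 0<t<1.
\]
The whole function $\theta$ is determined by $\xi:=\omega_{(-1,0]}$. Since $\bF$ is reflection invariant, $\theta$ is a time-reversed copy of $\lambda$, apart from its values at the jump times. In particular, $\int_0^1\theta_t\diff t$ has the law of $\Lambda$, and we denote it by $\Lambda$ as well. Let $\Pi^\theta$ be the law of the Poisson process on $(0,1]$ with intensity function $\theta$, and let $\bP^\xi$ be the conditional law of $\omega_{(0,1]}$ given $\xi$.

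\begin{proposition}
\label{prop:decouple}
We have $\delta=\EE_{\bP}\big[\HH(\bP^\xi|\Pi^\theta)\big]$.
\end{proposition}

\begin{proof}
Let $r$ and $q$ be the densities of $\bP^\xi$ and $\Pi^\theta$ with respect to $\Pi_1$. They are given by \eqref{eq:lik} with $\alpha_t=\ell(W_t)$ and $\alpha_t=\theta_t$, respectively. Since $\bP$ has intensity $\ell(W_t)$ and $W_t\sim\mu$, we have $\EE[\log r]=\II$.

The window $(t-1,t]$ has law $\bF$, and $(t-1,0]$ is its initial segment of length $1-t$. Hence \eqref{eq:mart} gives
\[
\EE\big[\ell(W_t)\,\big|\,\omega((t-1,0])\big]=\theta_t .
\]
In particular $\EE[\ell_i(W_t)1_{\{\theta^i_t=0\}}]=0$, so $q>0$ almost surely. Moreover,
\[
\EE[\log q]=\int_0^1\sum_i\EE\big[\ell_i(W_t)\log\theta_t^i-\theta_t^i+1\big]\diff t=\int_0^1\sum_i\EE[\phi(\theta_t^i)]\diff t=\HH,
\]
where the last equality and the integrability of all terms follow from \eqref{eq:rep}. Thus $\EE[\log(r/q)]=\II-\HH$.
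\end{proof}

Let $\mu^\xi$ be the conditional law of $\omega((0,1])$ given $\xi$, so that $\mu=\EE[\mu^\xi]$. By data processing, Proposition \ref{prop:decouple} and Theorem \ref{thm:main} give
\begin{equation}
\label{eq:two}
\EE\big[\HH(\mu^\xi|\pi_\Lambda)\big]\le\delta,\qquad \EE\big[\HH(\mu^\xi|\mu)\big]=\MI_{\bP}\big(\xi;\omega((0,1])\big)\le\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mix} and Corollary \ref{cor:half}]
Inequality \eqref{eq:mix} follows from the first bound in \eqref{eq:two} and the joint convexity of relative entropy.

Condition \eqref{eq:subP}, applied with $z_i=\rho_i/m_i$, says that $\EE_\mu[\pi_\rho/\pi_m]\le1$ for all $\rho$. Hence, for every mixture $\nu$ of Poisson measures, Jensen's inequality gives
\begin{equation}
\label{eq:proj}
\HH(\mu|\nu)=\HH(\mu|\pi_m)-\EE_\mu\Big[\log\frac{\nu}{\pi_m}\Big]\ge\HH(\mu|\pi_m).
\end{equation}
Together with \eqref{eq:mix} this yields $\HH(\mu|\pi_m)\le\II(\mu|\pi_m)-\HH(\mu|\pi_m)$, which is the inequality of the corollary.

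For optimality let $\mu$ be the Bernoulli measure of mean $p\in(0,1)$. It is admissible and satisfies \eqref{eq:subP}, hence also \eqref{eq:proj}. A direct computation gives
\begin{equation}
\label{eq:bern}
\HH(\mu|\pi_p)=p+(1-p)\log(1-p),\qquad \delta(\mu)=-p-\log(1-p).
\end{equation}
Both quantities equal $p^2/2+O(p^3)$, which proves both optimality claims.
\end{proof}

\begin{proof}[Proof of \eqref{eq:global}]
For probability measures $\nu,\mu,\pi$ on $\N^n$, Jensen's inequality gives
\begin{equation}
\label{eq:aff}
\HH(\nu|\mu)+\HH(\nu|\pi)=-2\,\EE_\nu\Big[\log\frac{\sqrt{\mu\pi}}{\nu}\Big]\ge-2\log A(\mu,\pi).
\end{equation}
Take $\nu=\mu^\xi$ and $\pi=\pi_\Lambda$. The right-hand side is at least $-\log(1-\dist(\mu)^2)$, and by \eqref{eq:two} the left-hand side has expectation at most $2\delta$.
\end{proof}

\subsection{The geometry of the equality cases}
To prove \eqref{eq:local} we will follow both $\delta$ and $\dist$ along the conditional laws of the Poisson-F\"ollmer process. We first control the effect of a single jump.

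For $z\in\R^n$ define the unit vector $c_z(k):=e^{-|z|^2/2}z^k/\sqrt{k!}$ of $\ell^2(\N^n)$. These are the usual coherent states. They satisfy $c_{\sqrt\rho}=\sqrt{\pi_\rho}$ and
\begin{equation}
\label{eq:kernel}
\ip{c_z}{c_w}=e^{-|z-w|^2/2}.
\end{equation}
Let $\nu$ be a probability measure. The smooth function $z\mapsto\ip{\sqrt\nu}{c_z}^2$ vanishes at infinity, and it does not decrease when the coordinates of $z$ are replaced by their absolute values. Its maximum over $\R^n$ is thus attained at some $z\in[0,\infty)^n$, and equals $1-\dist(\nu)^2>0$. We call the corresponding vector $c_z$ a \emph{maximizer} for $\nu$. Set
\[
\Phi(d):=\frac{d^2}{1+10d},\qquad \beta(d):=\frac{1+5d}{(1+10d)^2}.
\]
Then $\Phi$ is convex on $[0,\infty)$, and $\Phi'(d)=2d\beta(d)$.

\begin{lemma}
\label{lem:jump}
Let $\nu_0,\nu_1$ be probability measures on $\N^n$, and write $\psi_j:=\sqrt{\nu_j}$ and $d_j:=\dist(\nu_j)$. Suppose that $d_0\le\frac1{10}$, and let $h_0$ be a maximizer for $\nu_0$. Then
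\[
\beta(d_0)\big(\ip{\psi_0}{h_0}^2-\ip{\psi_1}{h_0}^2\big)\le\Phi(d_1)-\Phi(d_0)+\HH(\nu_1|\nu_0).
\]
\end{lemma}

\begin{proof}
Let $h_1$ be a maximizer for $\nu_1$. Write $h_j=c_{z_j}$ and $a_j:=\ip{\psi_j}{h_j}=(1-d_j^2)^{1/2}$, and set
\[
u:=\psi_0-a_0h_0,\qquad\tau:=\|\psi_1-\psi_0\|,\qquad r:=|z_1-z_0|^2,\qquad\sigma:=1-\ip{h_0}{h_1}^2=1-e^{-r}.
\]
Differentiating \eqref{eq:kernel} shows that $h_0,\partial_1c_{z_0},\ldots,\partial_nc_{z_0}$ are orthonormal, and that the projection of $h_1$ on their span has squared norm $e^{-r}(1+r)$. Since $z_0$ is a critical point of $z\mapsto\ip{\psi_0}{c_z}$, the vector $u$ is orthogonal to this span. We have $\|u\|=d_0$, and $1-e^{-r}(1+r)=\sigma-(1-\sigma)r\le\sigma^2$ because $r\ge\sigma$. Therefore
\begin{equation}
\label{eq:curv}
|\ip u{h_1}|\le d_0\sigma .
\end{equation}

Next we bound $\sigma$. From $\ip{\psi_0}{h_1}=a_0\sqrt{1-\sigma}+\ip u{h_1}$ and \eqref{eq:curv} we get
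\[
a_0^2-\ip{\psi_0}{h_1}^2\ge\sigma(a_0^2-2d_0-d_0^2)\ge0.78\,\sigma .
\]
The symmetric operator $\Delta:=h_1\otimes h_1-h_0\otimes h_0$ has norm $\sqrt\sigma$. As $h_1$ is a maximizer for $\nu_1$,
\[
0\le\ip{\psi_1}{\Delta\psi_1}=\ip{\psi_0}{\Delta\psi_0}+\ip{\psi_1-\psi_0}{\Delta(\psi_1+\psi_0)}\le-0.78\,\sigma+2\tau\sqrt\sigma .
\]
Hence $\sigma\le7\tau^2$.

Now let $v:=\ip{\psi_1-\psi_0}u$. Since $\ip{\psi_0}{u}=d_0^2$, the Cauchy--Schwarz inequality and \eqref{eq:curv} give
\[
d_0d_1\ge\ip{\psi_1-a_1h_1}u\ge d_0^2+v-7d_0\tau^2 .
\]
On the other hand, $1-\ip{\psi_1}{h_0}^2\le\|\psi_1-a_0h_0\|^2=d_0^2+2v+\tau^2$. Combining these two estimates,
\[
\ip{\psi_0}{h_0}^2-\ip{\psi_1}{h_0}^2\le2v+\tau^2\le2d_0(d_1-d_0)+(1+14d_0)\tau^2 .
\]
Multiply by $\beta(d_0)$. The first term on the right becomes $\Phi'(d_0)(d_1-d_0)$, which is at most $\Phi(d_1)-\Phi(d_0)$ by convexity. The second term becomes at most $\tau^2$, because $(1+5d)(1+14d)\le(1+10d)^2$. Finally, \eqref{eq:aff} gives $\tau^2=2-2A(\nu_0,\nu_1)\le-2\log A(\nu_0,\nu_1)\le\HH(\nu_1|\nu_0)$.
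\end{proof}

\subsection{The optimal leading constant}
Assume for now that $S$ is finite. For $s\in(0,1]$ and $k\in S$ define
\[
\nu_{s,k}(j):=\frac{f(k+j)\pi_s(j)}{\Ph_sf(k)},\qquad g_i=g_i(s,k):=\frac{\Ph_sf(k+e_i)}{\Ph_sf(k)} .
\]
For $s<1$, the measure $\nu_{s,k}$ is the law of $X_1-X_{1-s}$ given $X_{1-s}=k$, and $\nu_{1,0}=\mu$. All these measures are admissible. The rates $g_i$ are uniformly bounded, since $\Ph_sf(k)\ge e^{-n}f(k)$. They vanish when $k+e_i\notin S$, and the corresponding terms in the sums $\sum_ig_i[\,\cdots]$ below are omitted.

The first formula in the next lemma is a conditional form of the deficit identity of \cite{ALS}.

\begin{lemma}
\label{lem:evol}
Fix $k\in S$. The function $s\mapsto\delta(\nu_{s,k})$ is smooth, and
\begin{equation}
\label{eq:evol-delta}
\partial_s\delta(\nu_{s,k})=\sum_ig_i\big[\delta(\nu_{s,k+e_i})-\delta(\nu_{s,k})+\HH(\nu_{s,k+e_i}|\nu_{s,k})\big].
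\end{equation}
The function $s\mapsto\dist(\nu_{s,k})^2$ is locally Lipschitz on $(0,1]$. For almost every $s$, and every maximizer $h$ for $\nu_{s,k}$,
\begin{equation}
\label{eq:evol-d}
\partial_s\dist(\nu_{s,k})^2=\sum_ig_i\big[\ip{\sqrt{\nu_{s,k}}}{h}^2-\ip{\sqrt{\nu_{s,k+e_i}}}{h}^2\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $u:=\Ph_sf$ and $\Psi:=f\sum_i\phi(\ell_i)$. Let $D(s,k):=\delta(\nu_{s,k})$ for $k\in S$, and $D:=0$ otherwise. Computing the deficit with the reference measure $\pi_s$ gives
\[
uD=s\,\Ph_s\Psi-\Ph_s(f\log f)+u\log u .
\]
Apply $\partial_s-\mathcal L$ at $k\in S$ and use \eqref{eq:heat}. The left-hand side gives
\[
u\Big(\partial_sD(s,k)-\sum_ig_i\big[D(s,k+e_i)-D(s,k)\big]\Big),
\]
and the right-hand side gives
\[
\Ph_s\Psi-u\sum_i\phi(g_i)=u\sum_i\Big(\EE_{\nu_{s,k}}\big[\phi(\ell_i(k+\cdot))\big]-\phi(g_i)\Big)=u\sum_ig_i\,\HH(\nu_{s,k+e_i}|\nu_{s,k}).
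\]
The last equality holds because $\ell_i(k+\cdot)/g_i$ is the density of $\nu_{s,k+e_i}$ with respect to $\nu_{s,k}$. This proves \eqref{eq:evol-delta}.

For \eqref{eq:evol-d}, consider the polynomials $\Gamma_k(w):=\sum_j\sqrt{f(k+j)}\,w^j/j!$, which satisfy $\partial_i\Gamma_k=\Gamma_{k+e_i}$. We have $1-\dist(\nu_{s,k})^2=\max_wb_k(s,w)$, where
\[
b_k(s,w):=\ip{\sqrt{\nu_{s,k}}}{c_{w/\sqrt s}}^2=e^{-ns-|w|^2/s}\,\frac{\Gamma_k(w)^2}{\Ph_sf(k)} .
\]
When $s$ ranges over a compact subset of $(0,1]$, the maximizing points $w$ stay bounded. Hence the maximum is locally Lipschitz in $s$. At each interior point of differentiability, its derivative equals $\partial_sb_k(s,w)$ for any maximizing $w$. Such a $w$ is a critical point, so $w_i/s=\Gamma_{k+e_i}(w)/\Gamma_k(w)$. Therefore
\[
\partial_sb_k(s,w)=b_k(s,w)\Big(-n+\frac{|w|^2}{s^2}-\sum_{i=1}^n(g_i-1)\Big)=\sum_ig_i\big[b_{k+e_i}(s,w)-b_k(s,w)\big],
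\]
which is \eqref{eq:evol-d}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:hell}]
Suppose first that $S$ is finite, and set
\[
U_k(s):=\Phi(\dist(\nu_{s,k}))-\delta(\nu_{s,k}),\qquad V(s):=\sum_{k\in S}\max\{U_k(s),0\}.
\]
The function $x\mapsto\Phi(\sqrt x)$ has the continuous derivative $\beta(\sqrt x)$, so $U_k$ and $V$ are locally Lipschitz on $(0,1]$.

We have $\Phi(d)\le d^2/2$ for $d\ge\frac1{10}$. By \eqref{eq:global}, the inequality $U_k(s)>0$ therefore forces $\dist(\nu_{s,k})<\frac1{10}$. For almost every such $s$, Lemma \ref{lem:jump} applies to each term of \eqref{eq:evol-d}. Subtracting \eqref{eq:evol-delta} cancels the relative entropies and leaves
\[
U_k'(s)\le\sum_ig_i\big[U_{k+e_i}(s)-U_k(s)\big]\le V(s)\sum_ig_i .
\]
Thus $V'\le CV$ almost everywhere, with a constant $C$ depending on $\mu$. Moreover $V(0+)=0$, since $U_k(s)\le\dist(\nu_{s,k})^2\le1-\nu_{s,k}(0)\to0$ as $s\downarrow0$. Gr\"onwall's lemma gives $V\equiv0$. In particular $U_0(1)\le0$, which is \eqref{eq:local}.

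For general admissible $\mu$, let $\mu_N$ be $\mu$ conditioned on $\{|k|_1\le N\}$. Then
\[
\mu(|k|_1\le N)\,\II(\mu_N|\pi_1)=\sum_{|k|_1<N}\mu(k)\sum_i\phi(\ell_i(k))+n\,\mu(|k|_1=N)\longrightarrow\II,
\]
and $\HH(\mu_N|\pi_1)\to\HH$ by dominated convergence. Also $|\dist(\mu_N)-\dist(\mu)|\le\|\sqrt{\mu_N}-\sqrt\mu\|\to0$. So \eqref{eq:local} passes to the limit.

Finally, let $\mu$ be the Bernoulli measure of mean $p$, and set $y:=\sqrt{p/(1-p)}$. Then
\[
1-\dist(\mu)^2=\max_{z\ge0}\frac{e^{-z^2}(1+yz)^2}{1+y^2}.
\]
The maximum is attained where $z(1+yz)=y$, so $z=y+O(y^3)$, and its logarithm is $-y^4/2+O(y^6)$. Hence $\dist(\mu)^2=p^2/2+O(p^3)$, and \eqref{eq:bern} shows that $\delta(\mu)/\dist(\mu)^2\to1$.
\end{proof}

\section{Comparison with the Gaussian setting}
\label{sec:gauss}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. A convolution inequality for the deficit in the Gaussian logarithmic Sobolev inequality, in the spirit of Corollary \ref{cor:dpi}, is due to Courtade \cite{Courtade}.

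The idea of measuring stability by the distance to mixtures comes from Eldan, Lehec, and Shenfeld \cite{ELS}; see Austin \cite{Austin} for related results on product spaces. In \cite[Theorem 6]{ELS} the Gaussian deficit is bounded from below by $W_2^3(\mu,\nu*\gamma)/(15\sqrt n)$ for a suitable $\nu$, and \cite[Question 7 and Remark 5]{ELS} raise the possibility of dimension-free bounds and of bounds in relative entropy. Their proof conditions the F\"ollmer process on an initial time segment. Only part of the noise then remains, and restoring the rest costs a dimensional factor. In Proposition \ref{prop:decouple} we condition on the \emph{preceding window} instead, so a full unit of time remains. This is why \eqref{eq:mix} is dimension-free.

Dolbeault, Esteban, Figalli, Frank, and Loss \cite[Corollary 1.2]{DEFFL} proved that the Gaussian deficit of $f\gamma$ dominates a universal multiple of $\inf_{b,c}\|\sqrt f-ce^{b\cdot x}\|^2_{L^2(\gamma)}$. Theorem \ref{thm:hell} is the Poisson counterpart of that result. Their argument uses symmetrization and the Sobolev inequality in high dimensions. Here the global estimate comes from the stationary process, and the local estimate from a maximum principle.

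Formally, the Gaussian version of $\bP$ is a solution, with stationary increments, of the delay equation
\[
\diff Y_t=\nabla\log f(Y_t-Y_{t-1})\diff t+\diff B_t,
\]
where $B$ is a Brownian motion. We prove nothing about this equation here.

\end{document}
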